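# The Exact Worst-Case Loss of Stability Margin under Increased Damping in Symmetric Second-Order Systems, with Applications to Lossless Power Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gholami and Sun proved that increasing a positive semidefinite damping matrix cannot destroy hyperbolicity in a symmetric second-order system. We determine how close to the imaginary axis such an increase can bring the spectrum. Consider systems with $n$ degrees of freedom, positive definite inertia $M$ and stiffness, and damping $D$ with stability margin $\alpha>0$. We find the exact minimum of the new margin over all such systems and all dampings $D\preceq D'\preceq\kappa D+\eta\alpha M$. For $\eta=0$ and $\kappa>1$ it equals $\alpha\tanh\big(\frac1{4n}\log\frac{\kappa+1}{\kappa-1}\big)$. For fixed $\kappa\ge1$ and $\eta>0$ it is asymptotic to $\pi^2\alpha/(16\eta n^2)$. One radial power network with an infinite bus attains the minimum for all $\kappa$ and $\eta$. Both orders of loss also occur in lossless networks with an infinite bus, identical inertias, identical lines, and at most six lines per generator. There, a margin bounded below independently of $n$ falls to order $1/n$ or $1/n^2$ after an arbitrarily small fixed increase in the damping of selected generators.

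**Key words.** Second-order systems, damping, stability margin, dissipative matrices, swing equations.

## 1. Introduction

This paper concerns the equation

$$M\ddot x+D\dot x+f(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

with a nonsingular symmetric inertia matrix $M$, a symmetric positive semidefinite (PSD) damping matrix $D$, and $f\in C^1$. At an equilibrium $x^0$ with stiffness matrix $L=\nabla f(x^0)$, the associated first-order system has Jacobian

$$J=\begin{bmatrix}0&I\\-M^{-1}L&-M^{-1}D\end{bmatrix}. \tag{1.2}$$

We assume throughout that $L$ is symmetric. The main example is a lossless power network, whose rotor angles obey the swing equations

$$m_j\ddot\delta_j+d_j\dot\delta_j=P_j-\sum_k w_{jk}\sin(\delta_j-\delta_k). \tag{1.3}$$

Gholami and Sun [4] showed that replacing $D$ by $D'\succeq D$ creates no new eigenvalue of $J$ on the imaginary axis. This gives a precise meaning to the belief that more damping is safe. In practice, however, eigenvalues must also stay some distance from the axis. A single overdamped oscillator shows that this distance can decrease, but there the loss is small unless the increase is substantial. We therefore ask *how much of the stability margin a bounded increase in damping can remove in a system of size $n$*.

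### 1.1. Literature Review

The monotonicity theorem and the observability criterion of [4] are qualitative. Haraux [5] had earlier related exponential stability to observability for bounded damping in Hilbert space.

The best margin attainable by choice of damping is studied in [2]. Veselić [12] showed that a mass–spring chain with one damper can be designed to have a prescribed stable spectrum. It is well known that optimized designs tend to have multiple eigenvalues, which are sensitive to perturbation; see [7]. Recently, Xiao, Lambiotte, and Kori [13] showed that added damping can amplify individual forced responses. We are not aware of a previous determination of the worst-case ratio of the margins for two ordered damping matrices.

The closest mathematical results are resolvent estimates. Davies and Simon [1, Theorem 6.3] proved that a nonsingular $N\times N$ matrix $T$ with $T+T^*\succeq0$ satisfies the sharp bound

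$$\|T^{-1}\|\le \frac{\cot(\pi/4N)}{\operatorname{dist}(0,\operatorname{spec}T)}. \tag{1.4}$$

Szehr and Zarouf [11] obtained sharp resolvent bounds for contractions throughout the unit disc. Lemma 3.1 is a half-plane estimate of this kind, and Theorem 5.1 realizes the extremal matrix of [1] as a network. Such estimates control perturbations that are small in norm. Our constraint places no bound on $\|D'-D\|$ in terms of $M$ and the margin, so a further argument is needed.

The networks of Section 5.3 use two ideas from physics. Reciprocal lattices can contain sectors with opposite non-Hermitian skin effects [6], even when they are passive [3]. Weakly coupling such sectors can change the limiting spectrum discontinuously [8]. We implement this mechanism with identical lines and diagonal damping, and prove that it attains the worst possible orders of loss.

### 1.2. Contributions

Let $\alpha(D)$ be the distance from the spectrum of $J$ to the imaginary axis, and assume $\alpha(D)>0$.

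1. For positive definite $M$ and $L$, we find the exact minimum $\Phi_{2n}(\kappa,\eta)$ of $\alpha(D')/\alpha(D)$ subject to $D\preceq D'\preceq\kappa D+\eta\alpha(D)M$, for every $n$, $\kappa\ge1$, and $\eta\ge0$ (Theorems 3.5 and 5.1). In particular, the smallest relative increase in damping that can halve the margin is exactly $2/(9^n-1)$.

2. For $\eta=0$, the same constant is valid when $M$ and $L$ are indefinite, which is the full setting of the monotonicity theorem of [4] (Theorem 4.1). For positive definite $M$ and $L$, we also obtain a bound on the damping ratio, with optimal constant for even $n$ (Corollary 4.2).

3. We construct lossless networks with an infinite bus, unit inertias, unit lines, and at most six lines per generator, whose margins are bounded below independently of $n$. For any fixed $\varepsilon>0$, raising some dampings from $1$ to $1+\varepsilon$ makes the margin $\Theta(1/n)$. Raising others from $0$ to $\varepsilon$ instead makes it $\Theta(1/n^2)$ (Theorem 5.2). Thus the theorem of [4] has no size-independent counterpart for margins, even in this class.

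### 1.3. Organization

Section 2 defines $\Phi_N$. Section 3 proves the lower bound, and Section 4 treats indefinite coefficients and damping ratios. Section 5 constructs the networks, Section 6 gives examples, and Section 7 concludes. Two proofs are deferred to the appendices.

## 2. Background

### 2.1. Notations

We write $\mathrm i=\sqrt{-1}$, $A^*$ for the conjugate transpose, and $\|\cdot\|$ for the Euclidean norm and its operator norm. For Hermitian matrices, $A\preceq B$ means that $B-A$ is PSD, and $A\prec B$ means that it is positive definite. The all-ones vector is $\mathbf 1$, and $e_1$ is the first coordinate vector.

### 2.2. Problem Statement

Fix $M$ and $L$, and put $P_D(s)=s^2M+sD+L$. Since $\det P_D(s)=\det M\,\det(sI-J)$, the *margin* is

$$\alpha(D)=\min\{|\operatorname{Re}\lambda|:\det P_D(\lambda)=0\}.$$

It is positive exactly when the equilibrium is hyperbolic. If $M,L\succ0$, it is the asymptotic decay rate of the linearization. We measure an increase in damping by

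$$D\preceq D'\preceq\kappa D+\eta\,\alpha(D)M,\qquad\kappa\ge1,\quad\eta\ge0. \tag{2.1}$$

Here $\kappa$ limits the strengthening of existing dampers, and $\eta$ limits new damping, which may be placed anywhere. We address three questions.

(i) What is the least possible value of $\alpha(D')/\alpha(D)$ under (2.1)?

(ii) What can be said for unstable hyperbolic equilibria, and for the damping ratio?

(iii) Do the worst losses occur in power networks, and do they require extreme parameters?

To state the answers, let $N\ge2$ and define polynomials $p_N,q_N$ by $(1+z)^N=p_N(z^2)+zq_N(z^2)$. Let **$\Phi_N(\kappa,\eta)$ be the least positive root of**

$$F(\nu)=p_N(\nu^2-\eta\nu)-\kappa\nu\,q_N(\nu^2-\eta\nu). \tag{2.2}$$

We also put $r=p_N/q_N$ and $t_0=-\tan^2(\pi/2N)$. Substituting $z=\pm\mathrm iw$ and $z=\pm w$ gives

$$r(-w^2)=w\cot(N\arctan w),\qquad r(w^2)=w\coth(N\operatorname{artanh}w), \tag{2.3}$$

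for $0<w\le\sqrt{-t_0}$ and $0<w<1$, respectively.

**Lemma 2.1.** *The function $r$ is continuous on $[t_0,1]$, vanishes at $t_0$, and is positive on $(t_0,1]$. For $\kappa\ge1$ and $\eta\ge0$, the root $\Phi_N(\kappa,\eta)$ exists and has the following properties.*

*(a) If $0\le\nu<\Phi_N(\kappa,\eta)$, then $\nu^2-\eta\nu\in(t_0,1)$ and $r(\nu^2-\eta\nu)>\kappa\nu$.*

*(b) If $\kappa>1$, then $\Phi_N(\kappa,0)=\tanh\big(\frac1{2N}\log\frac{\kappa+1}{\kappa-1}\big)$.*

*(c) $1/\Phi_N(\kappa,\eta)\le N\kappa+\eta\cot^2(\pi/2N)$.*

*(d) For fixed $\kappa$ and $\eta>0$, $N^2\Phi_N(\kappa,\eta)\to\pi^2/(4\eta)$ as $N\to\infty$.*

*Proof.* See Appendix A. ∎

## 3. Worst-Case Effect of Damping

We first prove a matrix perturbation result, Theorem 3.3, and then apply it to (1.1). The first of two lemmas converts information about the spectrum into a matrix inequality.

**Lemma 3.1.** *Let $T\in\mathbb C^{N\times N}$ satisfy $R:=(T+T^*)/2\succeq0$, and suppose its eigenvalues $\tau_1,\dots,\tau_N$ have real parts at least $1$. For $t\in(t_0,1)$, put $a=r(t)$ and $b=t/r(t)$. Then*

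$$T^*T-(a+b)R+abI\succeq0. \tag{3.1}$$

*Proof.* Replacing $T$ by $T+\varepsilon I$ and letting $\varepsilon\downarrow0$, we may assume $R\succ0$. By continuity we may also assume $t\ne0$. Let $\gamma_1,\dots,\gamma_N$ be the eigenvalues of the Hermitian matrix

$$\tfrac12R^{-1/2}(T^*T+tI)R^{-1/2}.$$

Since $ab=t$, we must show that $\gamma_k\ge(a+b)/2$ for all $k$. If $z^2=t$, then $(T^*+zI)(T+zI)=T^*T+tI+2zR$. Taking determinants gives

$$\det(2R)\prod_k(\gamma_k+z)=\prod_j(\bar\tau_j+z)(\tau_j+z). \tag{3.2}$$

*Case $t=w^2$ with $0<w<1$.* The matrix $(T-wI)^*(T-wI)$ is positive definite, so $\gamma_k>w$. Dividing (3.2) at $z=w$ by (3.2) at $z=-w$ gives

$$\prod_k\frac{\gamma_k+w}{\gamma_k-w}=\prod_j\left|\frac{\tau_j+w}{\tau_j-w}\right|^2\le\left(\frac{1+w}{1-w}\right)^{2N}.$$

Every factor on the left exceeds $1$, so each is at most the right side. Hence $\gamma_k\ge w\coth(2N\operatorname{artanh}w)$. This equals $(a+b)/2$, by (2.3) and $2\coth2\theta=\coth\theta+\tanh\theta$.

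*Case $t=-w^2$ with $0<w<\tan(\pi/2N)$.* With arguments taken in $[0,\pi)$, we claim that

$$\sum_k\arg(\gamma_k+\mathrm iw)=\sum_j\arg\big(|\tau_j|^2-w^2+2\mathrm iw\operatorname{Re}\tau_j\big). \tag{3.3}$$

By (3.2), the two sides agree modulo $2\pi$. The ordered eigenvalues $\gamma_k$ depend continuously on $w\ge0$ and are positive at $w=0$. Both sides are therefore continuous in $w$ and vanish at $w=0$, which proves (3.3).

Replacing $|\tau_j|^2$ by $(\operatorname{Re}\tau_j)^2$ can only increase the $j$th term on the right. That term is thus at most $2\arctan(w/\operatorname{Re}\tau_j)\le2\arctan w$. All terms on the left are positive, so

$$\arg(\gamma_k+\mathrm iw)\le2N\arctan w<\pi.$$

Hence $\gamma_k\ge w\cot(2N\arctan w)$. This equals $(a+b)/2$, by (2.3) and $2\cot2\theta=\cot\theta-\tan\theta$. ∎

The next lemma shows that (3.1) excludes singularity under perturbations that need not be small in norm. Its scaling step is in the spirit of the formula for the real stability radius [9].

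**Lemma 3.2.** *Let $T=K+R$, with $K$ skew-Hermitian and $R$ Hermitian, satisfy (3.1) for some real numbers $a>b$. If $G$ is Hermitian and*

$$\kappa^{-1}(R-aI)\prec G\prec\kappa(R-bI)$$

*for some $\kappa>0$, then $K+G$ is nonsingular.*

*Proof.* For Hermitian $X,Y$, define a Hermitian form on $\mathbb C^{2N}$ by

$$Q_{X,Y}(y,z)=y^*Xy-z^*Yz+2\operatorname{Re}(y^*Kz).$$

For Hermitian $H$ and real $\sigma$, expansion gives

$$Q_{H+\sigma I,\,H-\sigma I}(u+v,u-v)=4\operatorname{Re}\big(v^*(K+H)u\big)+2\sigma\big(\|u\|^2+\|v\|^2\big). \tag{3.4}$$

Take $H=R-\frac{a+b}2I$ and $\sigma=\frac{a-b}2$. Inequality (3.1) says that $\|(K+H)u\|\ge\sigma\|u\|$ for all $u$. For $v=-(K+H)u/\sigma$, the right side of (3.4) is therefore $2\sigma(\|u\|^2-\|v\|^2)\le0$. Thus $Q_{R-bI,R-aI}$ is nonpositive on a subspace of dimension $N$.

For nonzero $(y,z)$ in that subspace,

$$Q_{G,G}(\kappa^{-1/2}y,\kappa^{1/2}z)=Q_{G/\kappa,\,\kappa G}(y,z)<Q_{R-bI,\,R-aI}(y,z)\le0.$$

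So $Q_{G,G}$ is negative definite on a subspace of dimension $N$.

Suppose $(K+G)u_0=0$ with $u_0\ne0$. By (3.4) with $H=G$ and $\sigma=0$, the form $Q_{G,G}$ vanishes on

$$\{(u+v,u-v):u\in\mathbb Cu_0,\ v\in\mathbb C^N\},$$

which has dimension $N+1$. The two subspaces share a nonzero vector, a contradiction. ∎

**Theorem 3.3.** *Let $N\ge2$, let $S\in\mathbb C^{N\times N}$ be skew-Hermitian, and let $R\succeq0$. Suppose all eigenvalues of $S-R$ have real part at most $-1$. If $\kappa\ge1$, $\eta\ge0$, and*

$$\kappa^{-1}R\preceq R'\preceq\kappa R+\eta I,$$

*then all eigenvalues of $S-R'$ have real part at most $-\Phi_N(\kappa,\eta)$.*

*Proof.* Since $R'\succeq0$, no eigenvalue of $S-R'$ has positive real part. Let $\mu=-\nu+\mathrm i\omega$ with $\omega\in\mathbb R$ and $0\le\nu<\Phi_N(\kappa,\eta)$. We first find $t\in(t_0,1)$ such that

$$a:=r(t)>\kappa\nu,\qquad b:=\frac t{r(t)}<\frac{\nu-\eta}\kappa. \tag{3.5}$$

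If $\nu=0$, any $t$ slightly above $t_0$ works, because $b\to-\infty$ as $t\downarrow t_0$.

If $\nu>0$, Lemma 2.1(a) and the intermediate value theorem give a largest $t_1\in(t_0,\nu^2-\eta\nu)$ with $r(t_1)=\kappa\nu$. Then $r>\kappa\nu$ immediately to the right of $t_1$, and $t_1/r(t_1)<(\nu-\eta)/\kappa$. So any $t$ slightly above $t_1$ works.

Put $K=\mathrm i\omega I-S$. Lemma 3.1 applies to $T=K+R$ and gives (3.1). By (3.5), we have $a>b$ and

$$\kappa^{-1}(R-aI)\prec R'-\nu I\prec\kappa(R-bI).$$

Lemma 3.2 shows that $K+R'-\nu I=\mu I-(S-R')$ is nonsingular. ∎

**Remark 3.4.** For $\kappa=1$, the order $N^{-2}$ of this bound already follows from (1.4). Indeed, a unit eigenvector $u$ of $S-R'$ for $-\nu+\mathrm i\omega$ satisfies $u^*R'u=\nu$. Hence

$$\tan^2(\pi/4N)\le\|Tu\|^2=\|(R'-R-\nu I)u\|^2\le\nu^2+\eta\nu.$$

For fixed $\eta>0$, this gives asymptotically one quarter of the sharp value.

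**Theorem 3.5 (margin after a change in damping).** *Let $M,L\succ0$, $D\succeq0$, and $\alpha:=\alpha(D)>0$. If $\kappa\ge1$, $\eta\ge0$, and $\kappa^{-1}D\preceq D'\preceq\kappa D+\eta\alpha M$, then*

$$\alpha(D')\ge\alpha\,\Phi_{2n}(\kappa,\eta). \tag{3.6}$$

*In particular, if $D\preceq D'\preceq\kappa D+\varepsilon M$ with $\varepsilon\ge0$, then*

$$\frac1{\alpha(D')}\le\frac{2n\kappa}{\alpha}+\frac{16n^2\varepsilon}{\pi^2\alpha^2}. \tag{3.7}$$

*Proof.* In the coordinates $(L^{1/2}x,M^{1/2}\dot x)$, the Jacobian (1.2) becomes $S-R$, where

$$S=\begin{bmatrix}0&C\\-C^\top&0\end{bmatrix},\quad R=\begin{bmatrix}0&0\\0&M^{-1/2}DM^{-1/2}\end{bmatrix},\quad C=L^{1/2}M^{-1/2}. \tag{3.8}$$

Define $R'$ from $D'$ in the same way. Then $\kappa^{-1}R\preceq R'\preceq\kappa R+\eta\alpha I$. Theorem 3.3, applied to $S/\alpha$, $R/\alpha$, and $R'/\alpha$, gives (3.6). Inequality (3.7) follows from Lemma 2.1(c) and $\cot\theta\le1/\theta$. ∎

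Theorem 5.1 shows that (3.6) is attained under (2.1), which answers question (i).

## 4. Impact of Damping on Hyperbolicity and Damping Ratio

When $\eta=0$, no definiteness of $M$ or $L$ is needed. The coordinates (3.8) are then unavailable, so we use two classical tools instead: a characteristic function in the sense of Livšic, and cancellation of its poles by a Blaschke product. In this section, $\kappa>1$ and $\rho=(\kappa-1)/(\kappa+1)$.

**Theorem 4.1 (indefinite coefficients).** *Let $M$ and $L$ be real symmetric, with $M$ nonsingular. Suppose $D\succeq0$, $\alpha(D)>0$, and $\kappa^{-1}D\preceq D'\preceq\kappa D$. Then every root $\mu$ of $\det P_{D'}$ lies off the imaginary axis and satisfies*

$$\prod_{\lambda\in\Lambda}\left|\frac{\mu-\lambda}{\mu+\bar\lambda}\right|\le\rho, \tag{4.1}$$

*where $\Lambda$ is the multiset of roots of $\det P_D$ on the same side of the axis as $\mu$. Consequently, $\alpha(D')\ge\alpha(D)\,\Phi_{2n}(\kappa,0)$.*

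*Proof.* The claims about $\mu$ are clear if $\det P_D(\mu)=0$, so assume otherwise. Write $D=BB^\top$ with $B$ of full column rank. Then $D'=BWB^\top$ with $\kappa^{-1}I\preceq W\preceq\kappa I$. Define

$$U(s)=I-2sB^\top P_D(s)^{-1}B.$$

For imaginary $s\ne0$, the matrix $Z=P_D(s)/s$ satisfies $Z+Z^*=2BB^\top$. Thus $Y=B^\top Z^{-1}B$ satisfies $Y+Y^*=2Y^*Y$, so $U(s)=I-2Y$ is unitary. Also $U(0)=U(\infty)=I$.

Choose $v\neq0$ with $P_{D'}(\mu)v=0$, and put $y=B^\top v$. Then $v=-\mu P_D(\mu)^{-1}B(W-I)y$. It follows that $y\ne0$ and

$$U(\mu)(W-I)y=(W+I)y.$$

Since $\|(W-I)y\|\le\rho\|(W+I)y\|$, we obtain $\|U(\mu)\|\ge1/\rho>1$. In particular, $\mu$ is not on the imaginary axis.

The rational function $U(s)\prod_{\lambda\in\Lambda}\frac{s-\lambda}{s+\bar\lambda}$ has no pole in the closed half-plane containing $\mu$. Its norm is $1$ on the axis and at infinity. The maximum principle gives (4.1).

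Finally, suppose $\nu=|\operatorname{Re}\mu|<\alpha=\alpha(D)$. There are at most $2n$ factors in (4.1), and each is at least $(\alpha-\nu)/(\alpha+\nu)$. Hence $(\alpha-\nu)/(\alpha+\nu)\le\rho^{1/2n}$. By Lemma 2.1(b), this is equivalent to $\nu\ge\alpha\Phi_{2n}(\kappa,0)$. ∎

For an asymptotically stable linearization, let $\zeta(D)$ be the smallest *damping ratio* $-\operatorname{Re}\lambda/|\lambda|$ of its eigenvalues.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, if $M,L\succ0$, then*

$$\zeta(D')\ge\zeta(D)\tanh\Big(\frac1{2n}\log\frac{\kappa+1}{\kappa-1}\Big). \tag{4.2}$$

*Proof.* Both spectra lie in the open left half-plane. Let $\mu$ be a root of $\det P_{D'}$ with damping ratio $\zeta'<\zeta:=\zeta(D)$. Let $\lambda$ be a root of $\det P_D$, with damping ratio $\zeta_\lambda\ge\zeta$. Put $c=\frac12(|\mu/\lambda|+|\lambda/\mu|)\ge1$. Direct computation gives

$$\left|\frac{(\mu-\lambda)(\mu-\bar\lambda)}{(\mu+\bar\lambda)(\mu+\lambda)}\right|^2=\frac{h-2\zeta_\lambda\zeta'}{h+2\zeta_\lambda\zeta'},\qquad h=\frac{c^2-1+\zeta_\lambda^2+\zeta'^2}{c}.$$

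Since $\zeta_\lambda^2+\zeta'^2\le2\le c+1$, we have $h\ge\zeta_\lambda^2+\zeta'^2$. The modulus on the left is therefore at least

$$\frac{\zeta_\lambda-\zeta'}{\zeta_\lambda+\zeta'}\ge\frac{\zeta-\zeta'}{\zeta+\zeta'}.$$

Multiply over all $2n$ roots $\lambda$. The spectrum is closed under conjugation, so (4.1) yields $\big(\frac{\zeta-\zeta'}{\zeta+\zeta'}\big)^{2n}\le\rho^2$. This rearranges to (4.2). ∎

## 5. Power System Models and Extremal Networks

### 5.1. Power System Model

Consider (1.3) for generators $1,\dots,n$, with $m_j>0$, $d_j\ge0$, and line strengths $w_{jk}=w_{kj}\ge0$. Until Section 5.4, the network also has an *infinite bus*, a node whose angle is fixed at zero.

If the network is connected and the equilibrium angle difference across every line is less than $\pi/2$ in modulus, then $L\succ0$ and Theorem 3.5 applies. Our constructions use $P_j=0$ and the equilibrium $\delta=0$. Then $L$ is the weighted Laplacian with the row and column of the infinite bus deleted.

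### 5.2. A Radial Network Attaining the Bounds

Put $N=2n$ and $\beta_k=(N^2-k^2)/(4k^2-1)$ for $1\le k<N$. Define inertias $m_1,\dots,m_n$ and line strengths $w_1,\dots,w_n$ by

$$m_1=1,\qquad w_j=\beta_{2j-1}m_j,\qquad m_{j+1}=w_j/\beta_{2j}.$$

Line $j$ joins nodes $j$ and $j+1$, where node $n+1$ is the infinite bus. Only the first generator is damped: $D=Ne_1e_1^\top$.

**Theorem 5.1 (sharpness).** *This network has $\alpha(D)=\zeta(D)=1$, and*

$$\alpha(\kappa D+\eta M)=\Phi_{2n}(\kappa,\eta)\qquad\text{for all }\kappa\ge1,\ \eta\ge0.$$

*If $n$ is even and $\kappa>1$, then $D'=\kappa D$ also gives equality in (4.2).*

*Proof.* **Step 1: the original spectrum.** In the linearized equations, put $\xi_{2j-1}=\sqrt{m_j}\,\dot x_j$ and $\xi_{2j}=\sqrt{w_j}\,(x_j-x_{j+1})$, with $x_{n+1}=0$. They become

$$\dot\xi=(S-Ne_1e_1^\top)\xi,$$

where $S$ is tridiagonal and skew-symmetric, with $S_{k+1,k}=\sqrt{\beta_k}$.

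Let $\pi_0,\dots,\pi_{N-1}$ be the monic orthogonal polynomials for counting measure on $\{1,\dots,N\}$. These are the discrete Chebyshev polynomials. Their norms satisfy $\|\pi_k\|^2/\|\pi_{k-1}\|^2=k^2\beta_k/4$ [10, §2.8].

Let $\Sigma$ be the $N\times N$ matrix with entries $\operatorname{sgn}(j-k)$. For any vector $g$,

$$(\Sigma g)(j+1)-(\Sigma g)(j)=g(j)+g(j+1).$$

Thus, for $1\le k<N$, the vector $\Sigma\pi_{k-1}$ is a polynomial of degree $k$ with leading coefficient $2/k$. Since $\Sigma$ is skew-symmetric, its matrix in the orthonormal basis $\pi_k/\|\pi_k\|$ is exactly $S$. In the same basis, $\mathbf1\mathbf1^\top$ becomes $Ne_1e_1^\top$.

The matrix $\Sigma-\mathbf1\mathbf1^\top$ is triangular with diagonal entries $-1$. (Its negative is the extremal matrix of [1].) Hence

$$\det P_D(s)=\det M\,(1+s)^N, \tag{5.1}$$

and $\alpha(D)=\zeta(D)=1$.

**Step 2: the new margin.** Because $D$ has rank one, $\det(tM+\sigma D+L)$ is affine in $\sigma$. Comparing even and odd parts in (5.1) gives

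$$\det(tM+\sigma D+L)=\det M\,\big(p_N(t)+\sigma q_N(t)\big).$$

Taking $t=s^2+\eta s$ and $\sigma=\kappa s$, we obtain $\det P_{\kappa D+\eta M}(s)=\det M\cdot F(-s)$. So $-\Phi_N(\kappa,\eta)$ is an eigenvalue, and (3.6) is an equality.

**Step 3: the new damping ratio.** For $\eta=0$, the characteristic equation is $\big(\frac{1+s}{1-s}\big)^{2n}=\rho$. When $n$ is even, one root satisfies $\frac{1+s}{1-s}=\mathrm i\rho^{1/2n}$. This root has modulus $1$ and real part $-(1-\rho^{1/n})/(1+\rho^{1/n})$. Thus (4.2) is an equality. ∎

Rescaling time gives any prescribed value of $\alpha(D)$. Requiring every generator to be damped does not improve the constants, since $D$ is the limit of $D+\varepsilon M$ and eigenvalues are continuous.

### 5.3. Networks with Identical Inertias and Lines

The parameters of the radial network depend on $n$, and its slowest mode is real. Neither feature is needed for the orders $1/n$ and $1/n^2$.

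For $\ell\ge1$ and $k\in\mathbb Z_4$, take generators

$$a_{j,k}\ \ (1\le j\le\ell),\qquad b_{j,k}\ \ (0\le j\le\ell),\qquad c_{j,k}=c_{j,k+2}\ \ (1\le j\le\ell).$$

There are $n=10\ell+4$ of them, each with inertia $1$. The symbols $a_{0,k}$ and $a_{\ell+1,k}$ denote the infinite bus. Insert the following lines, all of strength $1$:

- $b_{j,k}a_{j,k}$, $\ b_{j,k}a_{j+1,k}$, and $a_{j,k}a_{j+1,k+1}$, for $0\le j\le\ell$;
- $c_{j,k}a_{j,k}$, for $1\le j\le\ell$;
- one additional line from every generator to the infinite bus.

Parallel lines to the infinite bus are retained. Each $a$-generator then has six lines, and every other generator has three. For $\varepsilon>0$, define three damping matrices:

- $D$ assigns $0$ to the $a$-generators and $1$ to all others.
- $D_1$ is obtained from $D$ by raising the damping of each $b_{j,k}$ with $k$ even to $1+\varepsilon$.
- $D_2$ is obtained from $D$ by raising the damping of each $a_{j,k}$ with $k$ even to $\varepsilon$.

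**Theorem 5.2 (collapse of a size-independent margin).** *There is an absolute constant $\alpha_0>0$ such that $\alpha(D)\ge\alpha_0$ for every $\ell$. For each fixed $\varepsilon>0$, as $\ell\to\infty$,*

$$\alpha(D_1)=\Theta(1/n),\qquad\alpha(D_2)=\Theta(1/n^2).$$

*Moreover, for $p=1,2$, the system with damping $D_p$ has an eigenvalue $\mathrm i\sqrt6+O(n^{-p})$. The implied constants depend only on $\varepsilon$.*

*Proof.* See Appendix B. ∎

By (3.7), no family with $M,L\succ0$ can lose a uniform margin faster under increases of these two kinds.

### 5.4. Networks without an Infinite Bus

The swing model of [4] has no infinite bus. Under the conditions of Section 5.1, $L$ is then PSD with kernel spanned by $\mathbf1$. Choosing a reference angle removes one zero eigenvalue, so we define $\alpha(D)$ using the roots of $\det P_D(s)/s$.

**Proposition 5.3.** *Over all such networks with $n\ge2$ generators, $\alpha(D)>0$, and $D'$ satisfying (2.1),*

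$$\Phi_{2n-1}(\kappa,\eta)\le\inf\frac{\alpha(D')}{\alpha(D)}\le\Phi_{2n-2}(\kappa,\eta).$$

*Proof.* Write $L=B^\top B$ with $B\in\mathbb R^{(n-1)\times n}$, and use (3.8) with $C=BM^{-1/2}$. The matrix $S-R$ has order $2n-1$. By a Schur complement, its characteristic polynomial is $\det P_D(s)/(s\det M)$. Theorem 3.3 gives the lower bound.

For the upper bound, take the radial network with $n-1$ generators and matrices $M,D$. Replace its infinite bus by a generator whose inertia and damping both equal $m_0$. As $m_0\to\infty$, the new determinant divided by $m_0$ converges coefficientwise to $s(s+1)\det P_D(s)$, with unchanged leading coefficient. The margin $\alpha_{m_0}$ therefore tends to $1$.

Now replace $D$ by $\kappa D+\eta\alpha_{m_0}M$ on the original $n-1$ generators. This change satisfies (2.1). By the same limit and Theorem 5.1, the margin tends to $\min\{1,\Phi_{2n-2}(\kappa,\eta)\}$. ∎

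## 6. Illustrative Power System Examples

### 6.1. Case 1

For $n=2$, multiplying the matrices of the radial network by $4$ gives

$$M=\begin{bmatrix}4&0\\0&25\end{bmatrix},\qquad L=\begin{bmatrix}20&-20\\-20&25\end{bmatrix},\qquad D=\begin{bmatrix}16&0\\0&0\end{bmatrix}.$$

Here $\det P_D(s)=100(s+1)^4$. Raising the damping from $16$ to $16.4$ gives

$$\det P_{D'}(s)=100\big(s+\tfrac12\big)(s+2)\big(s^2+\tfrac85s+1\big).$$

An increase of $2.5\%$ thus halves the margin and lowers the damping ratio from $1$ to $4/5$. By Section 4, no stable symmetric system with two degrees of freedom and $M,L\succ0$ loses a larger fraction of either quantity under such an increase.

### 6.2. Case 2

Suppose $D\preceq D'\preceq1.01D$. The smallest fraction of the margin that can remain is as follows.

| $n$ | 1 | 2 | 5 | 10 | 50 |
|---|---|---|---|---|---|
| $\Phi_{2n}(1.01,0)$ | 0.868 | 0.580 | 0.259 | 0.132 | 0.027 |

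For general $n$, solving $\Phi_{2n}(\kappa,0)=1/2$ gives $\kappa-1=2/(9^n-1)$, the threshold stated in Section 1.2.

## 7. Conclusions

Increased damping preserves hyperbolicity in symmetric systems, but it need not preserve any size-independent fraction of the margin. For positive definite inertia and stiffness, the exact guaranteed fraction under (2.1) is $\Phi_{2n}(\kappa,\eta)$. It has order $1/n$ when existing dampers are strengthened by a fixed factor, and order $1/n^2$ when a fixed amount of new damping is allowed. Both orders occur for oscillatory modes in networks with identical inertias and lines.

These results concern eigenvalues and give no estimate of transient amplitudes. Two exact constants remain undetermined: that for the damping ratio when $n$ is odd, and that for networks without an infinite bus, which Proposition 5.3 fixes only asymptotically.

## Appendix A. Proof of Lemma 2.1

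Put $c_k=\cot^2(k\pi/2N)$ for $1\le k<N$. These numbers decrease with $k$, and $t_0=-1/c_1$. Substituting $z=\mathrm i\tan\theta$ in $(1+z)^N$ identifies all zeros of $p_N$ and $q_N$, and gives

$$p_N(t)=\prod_{k\text{ odd}}(1+c_kt),\qquad q_N(t)=N\prod_{k\text{ even}}(1+c_kt). \tag{A.1}$$

In particular, $q_N>0$ on $[t_0,1]$, and the assertions about $r$ follow. Also $r(0)=1/N$ and $r(1)=1$.

Let $\nu_1$ be the first positive $\nu$ for which $\nu^2-\eta\nu\in\{t_0,1\}$. The function $r(\nu^2-\eta\nu)-\kappa\nu$ is continuous on $[0,\nu_1]$, has the sign of $F$ there, and is positive at $0$. At $\nu_1$ it equals either $-\kappa\nu_1$, or $1-\kappa\nu_1$ with $\nu_1\ge1$. It is nonpositive in both cases. Hence $\Phi_N$ exists, $\Phi_N\le\nu_1$, and (a) holds. Part (b) follows from (2.3).

For (c), we use

$$Nr(t)\ge1+c_1\min\{t,0\},\qquad t\in[t_0,1].$$

To see this for $t\ge0$, pair the factors of (A.1) as $(1,2),(3,4),\dots$. For $t<0$, set aside the first factor and pair the others as $(3,2),(5,4),\dots$. Each resulting quotient is at least $1$, as is the contribution of any unpaired last factor.

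Taking $t=\Phi_N^2-\eta\Phi_N\ge-\eta\Phi_N$ gives $N\kappa\Phi_N\ge1-c_1\eta\Phi_N$, which is (c).

For (d), part (c) gives $\liminf N^2\Phi_N\ge\pi^2/(4\eta)$. For large $N$, the number $\nu_1$ is the smaller root of $\nu^2-\eta\nu=t_0$. Therefore $\Phi_N\le\nu_1\sim|t_0|/\eta\sim\pi^2/(4\eta N^2)$. ∎

## Appendix B. Proof of Theorem 5.2

We denote the entries of a null vector of the pencil by the names of their generators. Let $d_k^a$ and $d_k^b$ be the dampings of $a_{j,k}$ and $b_{j,k}$, and put

$$h_k=s^2+d_k^as+6,\qquad g_k=s^2+d_k^bs+3,\qquad h=s^2+6,\qquad g=s^2+s+3.$$

The eigenvalue equations are

$$\begin{aligned}
h_ka_{j,k}&=b_{j,k}+b_{j-1,k}+a_{j+1,k+1}+a_{j-1,k-1}+c_{j,k},\\
g_kb_{j,k}&=a_{j,k}+a_{j+1,k},\\
g\,c_{j,k}&=a_{j,k}+a_{j,k+2},
\end{aligned}\tag{B.1}$$

with $a_{0,k}=a_{\ell+1,k}=0$. For all three damping matrices, the involution $k\mapsto k+2$ is a symmetry. Every eigenvalue therefore has a null vector that is even or odd under it.

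For an odd vector, $c=0$. Write $a_{j,0}=(-1)^ju_j$ and $a_{j,1}=(-1)^jv_j$, and set $(\Delta u)_j=2u_j-u_{j+1}-u_{j-1}$. If $g_0g_1\ne0$, eliminating $b$ shows that (B.1) is equivalent to

$$\begin{aligned}
h_0u_j-(\Delta u)_j/g_0+(v_{j+1}-v_{j-1})&=0,\\
h_1v_j-(\Delta v)_j/g_1-(u_{j+1}-u_{j-1})&=0,
\end{aligned}\qquad1\le j\le\ell, \tag{B.2}$$

with $u$ and $v$ vanishing at $j=0$ and $j=\ell+1$.

**Step 1: even modes for $D$.** Let $\psi=(a,b,c)$ be an even unit null vector, and put $\beta=\psi^*D\psi=1-\|a\|^2\in[0,1]$. Then $s^2+\beta s+\psi^*L\psi=0$.

The additional lines to the infinite bus give $L\succeq I$, and the degree bound gives $L\preceq12I$. Thus $s$ is nonreal, $\operatorname{Re}s=-\beta/2$, and $|s|^2\le12$. In particular, $|g|<19$.

The last equation of (B.1) reads $gc_{j,k}=2a_{j,k}$, so

$$1-\beta=\|a\|^2=\tfrac12|g|^2\|c\|^2\le181\beta.$$

Hence $\operatorname{Re}s\le-1/364$.

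**Step 2: odd modes for $D$.** Here $h_0=h_1=h$ and $g_0=g_1=g$. If $g=0$, then $\operatorname{Re}s=-1/2$. Otherwise, at least one of the vectors $z=u\pm\mathrm iv$ is nonzero, and it satisfies

$$(hg-2)z_j+(1\mp\mathrm ig)z_{j+1}+(1\pm\mathrm ig)z_{j-1}=0.$$

This tridiagonal Toeplitz system has determinant

$$\prod_{k=1}^{\ell}\Big(hg-2+2\sqrt{1+g^2}\cos\frac{k\pi}{\ell+1}\Big).$$

Thus, for some $\chi\in[0,1]$, the number $s$ is a root of

$$E_\chi(s)=(hg-2)^2-4\chi(1+g^2).$$

We claim that no $E_\chi$ has a root on the imaginary axis. First, $E_\chi(0)=256-40\chi>0$. At a nonzero imaginary root, $h$ would be real and $g$ would be a nonreal root of the real polynomial

$$(h^2-4\chi)X^2-4hX+4(1-\chi).$$

This polynomial is not identically zero, and its discriminant is $16\chi(h^2+4-4\chi)\ge0$. It has no nonreal root, which proves the claim.

The polynomials $E_\chi$ are monic of degree $8$ and depend continuously on $\chi\in[0,1]$. Their roots form a compact set that is independent of $\ell$ and disjoint from the imaginary axis. Together with Step 1, this gives $\alpha(D)\ge\alpha_0>0$.

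Since $D\preceq D_1\preceq(1+\varepsilon)D$ and $D\preceq D_2\preceq D+\varepsilon M$, inequality (3.7) gives the lower bounds on $\alpha(D_1)$ and $\alpha(D_2)$. It remains to find the asserted eigenvalues.

**Step 3: two solutions of (B.2) for $D_1$ and $D_2$.** In both cases, $h_1=h$ and $g_1=g$. We use $h$ as a local holomorphic coordinate near $s_0=\mathrm i\sqrt6$, where $h=0$ and $g=-3+\mathrm i\sqrt6$.

Put $\ell'=(\ell+1)/2$. Ignoring the boundary conditions, the sequences

$$u_j=\varrho\sin\big((j-\ell')\theta\big),\qquad v_j=\cos\big((j-\ell')\theta\big) \tag{B.3}$$

solve (B.2) provided that, with $\xi=2-2\cos\theta$,

$$(h_0-\xi/g_0)\varrho=2\sin\theta,\qquad h-\xi/g=2\varrho\sin\theta. \tag{B.4}$$

Using $4\sin^2\theta=4\xi-\xi^2$, the compatibility condition for (B.4) is

$$\Big(1+\frac1{g_0g}\Big)\xi^2-\Big(4+\frac{h_0}g+\frac h{g_0}\Big)\xi+h_0h=0. \tag{B.5}$$

At $h=0$, its roots are $\xi_1=0$ and $\xi_2=g_0(4g+h_0)/(g_0g+1)$. The second root is nonreal in both cases:

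- For $D_1$, we have $h_0=0$ and $\operatorname{Im}(g_0g)=-3\sqrt6(2+\varepsilon)\ne0$.
- For $D_2$, we have $g_0=g$ and $h_0=\mathrm i\sqrt6\,\varepsilon$, which give $\operatorname{Im}\xi_2=-3\sqrt6(1+2\varepsilon)/29$.

The two roots therefore extend to distinct holomorphic functions of $h$ near $0$.

For the second root, choose a holomorphic $\theta_2(h)$ with $2-2\cos\theta_2=\xi_2$ and $\operatorname{Im}\theta_2>0$. Then $\varrho_2=(h-\xi_2/g)/(2\sin\theta_2)$ is holomorphic, solves (B.4), and satisfies $\varrho_2(0)\ne0$. For $D_1$, equations (B.4) also give $\varrho_2(0)^2=g_0/g\ne1$.

For the first root, we use $\theta_1$ as the parameter, where $\xi_1=2-2\cos\theta_1$, and set $\varrho_1=2\sin\theta_1/(h_0-\xi_1/g_0)$.

- For $D_1$, we have $h_0=h$, and (B.5) gives $\xi_1=h^2/4+O(h^3)$. We may thus choose $\theta_1=h/2+O(h^2)$ holomorphically and invert this relation. Then $h=2\theta_1+O(\theta_1^2)$, and $\varrho_1$ extends holomorphically with $\varrho_1(0)=1$.
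- For $D_2$, we have $h_0\ne0$ at $h=0$, so (B.5) gives $\xi_1'(0)\ne0$. Thus $h$ is holomorphic in $\xi_1$, and hence in $\theta_1$. Here $h=O(\theta_1^2)$ and $\varrho_1(0)=0$.

For $D_p$, with $p=1,2$, we have obtained

$$h=O(\theta_1^{\,p}),\qquad\varrho_1(0)^2\ne\varrho_2(0)^2. \tag{B.6}$$

**Step 4: the boundary conditions.** The two solutions (B.3) are linearly independent on $0\le j\le\ell+1$. Indeed, their $v$-components satisfy $\Delta v=\xi v$ with different values of $\xi$, and neither vanishes at an index nearest to $\ell'$, because $\xi\ne4$.

By their parity about $\ell'$, a nonzero combination vanishes at both endpoints whenever

$$\varrho_1\sin(\ell'\theta_1)-\varrho_2\tan(\ell'\theta_2)\cos(\ell'\theta_1)=0. \tag{B.7}$$

Set $\theta_1=z/\ell'$. As $\ell\to\infty$, we have $\tan(\ell'\theta_2)\to\mathrm i$ uniformly for $h$ near $0$. On each bounded disc in the $z$-plane, the left side of (B.7) is therefore holomorphic for large $\ell$, and converges uniformly to

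$$-\frac{\mathrm i}2\Big[\big(\varrho_1(0)+\varrho_2(0)\big)e^{\mathrm iz}-\big(\varrho_1(0)-\varrho_2(0)\big)e^{-\mathrm iz}\Big].$$

By (B.6), both coefficients are nonzero. The limit thus has a zero and is not identically zero. Hurwitz's theorem gives a solution of (B.7) with $\theta_1=O(1/\ell)$ for all large $\ell$.

By (B.6), the corresponding eigenvalue satisfies $s-s_0=O(\ell^{-p})$. Hence $\alpha(D_p)=O(n^{-p})$, which completes the proof. ∎
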